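# Relaxation beyond two in the stochastic preconditioned Douglas–Rachford method for separable saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general convex problems, the Douglas–Rachford method needs a relaxation parameter $\rho<2$. We show that random sampling can remove this restriction. Consider finite-dimensional saddle-point problems with coordinatewise separable functions, and sample one coordinate per iteration. Suppose that the coupling matrix has no zero row or column, and exclude finitely many values of the product of the step sizes. Then there is $\rho_*>2$, independent of the functions, such that the stochastic preconditioned method converges almost surely for every $\rho\in(0,\rho_*)$ whenever a saddle point exists. Neither strong convexity nor smoothness is needed, and the mean square error may grow exponentially. The best expected residual is $\mathcal O(k^{-1/2})$, and convergence is almost surely linear under an error bound. The number $\rho_*$ depends on the matrix and the parameters of the method, and may be close to 2. We bound it from below in two settings, one of them in Hilbert spaces, and show that the theorem can fail for blocks of size two.

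**Key words.** Douglas–Rachford splitting, over-relaxation, random coordinate updates, almost sure convergence, preconditioning.

**MSCodes.** 65K10, 90C25, 47H09, 60G42.

## 1 Introduction

The Douglas–Rachford (DR) method converges for all positive step sizes, but its relaxation parameter $\rho$ is confined to $(0,2)$ [9, 12]. The value $\rho=2$ gives the Peaceman–Rachford method, which can cycle, and the interval is sharp for convex problems [15]. Larger values are admissible under additional assumptions such as strong monotonicity [14] or cocoercivity [5].

Stochastic versions update a randomly selected part of the variables [7, 10]. Dong, Bredies and Sun [8] combined such updates with the preconditioners of [4], and with separate relaxation parameters for the different variables, to solve

$$
\min_{x\in X}\max_{y\in Y}\ F(x)+\langle Kx,y\rangle-G(y). \tag{1.1}
$$

Here $F$ and $G$ are proper, convex and lower semicontinuous, and $K$ is bounded and linear. We always assume that (1.1) has a saddle point.

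The analysis in [8] needs an upper bound $\rho_u<2$ on the relaxation parameters. Its constants contain $1/(2-\rho_u)$, and its experiments use the value $1.9$. Combettes and Madariaga [6] allow random parameters that sometimes exceed 2, but their sign condition on $\mathbb E[\rho(2-\rho)]$ excludes a constant $\rho>2$. These proofs rely on a decrease of the expected squared distance to a solution. We ask whether the bound 2 belongs to the stochastic method or only to this argument.

Our contributions are the following. First, for finite-dimensional separable problems with coordinate sampling, and under the nondegeneracy condition (A2) below, the admissible interval extends strictly beyond 2 (Theorem 1). One interval serves all $F$, $G$ and all starting points. Every primal and dual variable may be relaxed beyond 2 at once, and then both the deterministic method and the second moment of the stochastic method can diverge exponentially. Second, we prove a sublinear rate on the whole interval and a linear rate under an error bound (Theorem 2). Third, we give quantitative intervals for dense couplings (Theorem 3) and, under a condition on the preconditioner, for the dual relaxation of the method of [8] in Hilbert spaces (Theorem 4). Finally, we give examples that limit possible extensions. We do not claim that $\rho>2$ is faster in practice.

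The proof uses the distance to a solution instead of its square. Since the square root is concave, random fluctuations lower the expected distance. This effect is classical in stochastic stability [1, 11]. Random updates are also known to stabilize certain linear recursions in mean square [17]. The difficulty here is that the residual can be arbitrarily small compared with the distance. We show that fluctuations and dissipation nevertheless control the residual, uniformly over all $F$ and $G$.

Section 2 introduces the method. Section 3 proves almost sure convergence, and Section 4 gives the rates. Section 5 contains the quantitative intervals and Section 6 the examples. Section 7 concludes, and the Appendix proves a combinatorial lemma.

## 2 Preconditioned DR framework

Let $\sigma,\tau>0$ and $T=I+\sigma\tau K^*K$. Let $M\succeq T$ be bounded and self-adjoint, that is, a feasible preconditioner. The choice $M=T$ gives exact linear solves. For a state $(x,\bar x,\bar y)$, define

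$$
\begin{aligned}
x_t&=x+M^{-1}(\bar x-\sigma K^*\bar y-Tx), & x_{\rm test}&=(I+\sigma\partial F)^{-1}(2x_t-\bar x),\\
y_t&=\bar y+\tau Kx_t, & y_{\rm test}&=(I+\tau\partial G)^{-1}(2y_t-\bar y).
\end{aligned}
$$

The relaxed preconditioned DR method, in the case $N_2=I$ of [8], is

$$
x^+=x+\rho_0(x_t-x),\quad \bar x^+=\bar x+\rho_x(x_{\rm test}-x_t),\quad \bar y^+=\bar y+\rho_y(y_{\rm test}-y_t). \tag{RPDR}
$$

We keep $\rho_0\in(0,2)$. If $M=T$, then $x$ and $\rho_0$ do not affect the other variables.

As usual for degenerate preconditioners [3], we pass to reduced variables. Put

$$
B=(M-T)^{1/2},\qquad L=\sqrt{\sigma\tau}\,K,\qquad z=(w,a,b)=\Big(\frac{Bx}{\sqrt\sigma},\frac{\bar x}{\sqrt\sigma},\frac{\bar y}{\sqrt\tau}\Big).
$$

Then $\xi:=x_t/\sqrt\sigma=M^{-1}(Bw+a-L^*b)$. Define

$$
Uz=(2B\xi-w,\ 2\xi-a,\ b+2L\xi),\qquad R(w,a,b)=(w,R_Fa,R_Gb),
$$

where $R_Fa=2\sigma^{-1/2}(I+\sigma\partial F)^{-1}(\sqrt\sigma a)-a$, and $R_G$ is defined likewise with $\tau$ and $G$. Set $N=R\circ U$ and $g(z)=Nz-z$.

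**Lemma 1.** *The operator $U$ is orthogonal, $N$ is nonexpansive, and*

$$
g(z)=2\Big(\frac{B(x_t-x)}{\sqrt\sigma},\ \frac{x_{\rm test}-x_t}{\sqrt\sigma},\ \frac{y_{\rm test}-y_t}{\sqrt\tau}\Big). \tag{2.1}
$$

*The set $\operatorname{Fix}N$ is nonempty. At each of its points, $(x_t,y_t)=(x_{\rm test},y_{\rm test})$ is a saddle point.*

*Proof.* Since $M=B^2+I+L^*L$, the map $\Pi z=(B\xi,\xi,-L\xi)$ is an orthogonal projection. Thus

$$
U=\operatorname{Diag}[I,I,-I]\,(2\Pi-I) \tag{2.2}
$$

is orthogonal. Reflected resolvents are nonexpansive, and (2.1) follows by substitution.

If $g(z)=0$, then $w=B\xi$. This gives $\bar x=x_t+\sigma K^*y_t$ and $\bar y=y_t-\tau Kx_t$. The resolvent equations become $-K^*y_t\in\partial F(x_t)$ and $Kx_t\in\partial G(y_t)$. Conversely, a saddle point $(x,y)$ yields the stationary state $(x,x+\sigma K^*y,y-\tau Kx)$. ∎

### 2.1 The stochastic method

Except in Theorem 4 and Proposition 3, we assume:

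**(A1)** $X$ and $Y$ are finite-dimensional coordinate spaces, and $F$ and $G$ are sums of functions of single coordinates.

This covers linear programs, support vector machines and anisotropic total variation models. Under (A1), $R$ acts coordinatewise through nonexpansive functions $R_j:\mathbb R\to\mathbb R$.

Split the coordinates of $z$ into a set $J_0$ of *permanent* coordinates, which contains those of $w$, and a nonempty set $J_1$ of *sampled* coordinates. A permanent coordinate is updated in every iteration with a fixed relaxation parameter $2\theta_j\in(0,2)$, equal to $\rho_0$ for $w$. Sampled coordinates use $\rho=2\theta$.

Let $i_0,i_1,\dots\in J_1$ be independent, with $\mathbb P(i_k=l)=p_l>0$. From a deterministic starting point, iterate

$$
z^{k+1}=\Phi_{i_k}z^k,\qquad \Phi_lz=z+\sum_{j\in J_0}\theta_jg_j(z)e_j+\theta g_l(z)e_l. \tag{SRPDR}
$$

By (2.1), this is (RPDR) restricted to the active coordinates. If $J_1$ consists of the dual coordinates, it is the method of [8]. If $J_1$ contains all primal and dual coordinates and $M=T$, then $w=0$ and every remaining variable has relaxation $\rho$.

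The *leverage score* $\ell_l$ is the corresponding diagonal entry of $L^*LT^{-1}$ for a primal coordinate, and of $LT^{-1}L^*$ for a dual one. It lies in $[0,1)$. Our second assumption is:

**(A2)** $\ell_l\notin\{0,\frac12\}$ for every $l\in J_1$.

The singular value decomposition shows that $\ell_l=0$ exactly when the corresponding column or row of $K$ vanishes. Otherwise $\ell_l$ is strictly increasing in $\sigma\tau$. So if $K$ has no zero row or column, (A2) excludes at most $|J_1|$ values of $\sigma\tau$.

If $B\xi=0$, then $M\xi=T\xi$. Applying this to $z=e_l$ with $l\in J_1$, we obtain from (A2)

$$
(Ue_l)_w=0\quad\Longrightarrow\quad U_{ll}=1-2\ell_l\ \text{ and }\ 0<|U_{ll}|<1. \tag{2.3}
$$

We call $K,\sigma,\tau,M,J_0,(p_l)$ and $(\theta_j)_{j\in J_0}$ the *data*. They do not include $F$ and $G$.

Write $Pf(z)=\sum_lp_lf(\Phi_lz)$. For $z^*\in\operatorname{Fix}N$, put

$$
V(z)^2=\sum_{j\in J_0}\frac{|z_j-z_j^*|^2}{\theta_j}+\sum_{l\in J_1}\frac{|z_l-z_l^*|^2}{p_l\theta},\qquad D(z)=\|z-z^*\|^2-\|Nz-z^*\|^2\ge0 .
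$$

Expanding the squares gives the identity behind the analyses in [7, 10]:

$$
P(V^2)-V^2=-D-\sum_{j\in J_0}(1-\theta_j)|g_j|^2+(\theta-1)\sum_{l\in J_1}|g_l|^2 . \tag{2.4}
$$

It also holds with Hilbert space blocks in place of coordinates. For $\rho>2$, its last term has the wrong sign.

## 3 Almost sure convergence beyond two

We assume (A1) and (A2), and begin with two reductions.

First, translate $z^*$ to the origin by replacing $R$ with $R(Uz^*+\cdot)-z^*$. Each $R_j$ is then nonexpansive, vanishes at $0$, and is the identity if $j$ is a coordinate of $w$. Call any coordinatewise map with these properties *admissible*. With $v=Uz$,

$$
D(z)=\sum_j\big(v_j^2-R_j(v_j)^2\big),
$$

and every summand is nonnegative.

Second, call $j\ne l$ adjacent if $U_{jl}\ne0$. This relation is symmetric by (2.2), and each connected component evolves autonomously. Until Proposition 1, we restrict all objects to one component.

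Drawing an index outside the component updates only its permanent coordinates. If this event has positive probability, we treat it as one more letter besides the indices in $J_1$. For a finite word $u$ of letters, $\Phi_u$ denotes the corresponding composition of updates. The empty word is allowed.

Define

$$
\Gamma(z)=D(z)+\sum_{j\in J_0}(1-\theta_j)g_j(z)^2+\mathbb E\big(V(\Phi_{i_0}z)-V(z)\big)^2,\qquad \omega=\frac\Gamma V,\qquad h=\frac{\|g\|^2}{V},
$$

with $\omega(0)=h(0)=0$. The identity $2s(t-s)=t^2-s^2-(t-s)^2$ and (2.4) give

$$
2(PV-V)=-\omega+\frac{\theta-1}{V}\sum_{l\in J_1}g_l^2\qquad(z\neq0). \tag{3.1}
$$

For $\theta\in[\frac12,\frac32]$, the norm $V$ is uniformly equivalent to $\|\cdot\|$. Since $g$ is 2-Lipschitz, every single update $\Phi$ satisfies

$$
\|\Phi z-z\|\le\tfrac32\|g(z)\|,\qquad \|g(\Phi z)\|\le4\|g(z)\|,\qquad h(\Phi z)\le\Lambda h(z), \tag{3.2}
$$

where $\Lambda$ depends only on the data. The last bound is immediate if $V(\Phi z)\ge V(z)/2$. Otherwise $V(z)\le C\|g(z)\|$, so $\|g(z)\|\le Ch(z)$. The bound then follows from $h(\Phi z)\le C\|g(\Phi z)\|$, which holds because $\|g\|\le2\|\cdot\|$.

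We want to control $h$ by $\omega$. The next lemma describes the limiting situation in which $\Gamma$ vanishes. Its proof is in the Appendix.

**Lemma 2.** *There is an integer $m\ge1$, depending only on the data, with the following property. Let $\theta=1$. Let the $R_j$ be nonexpansive, not necessarily vanishing at $0$, and let them be translations on the coordinates of $w$. Suppose that on $\mathcal S=\{\Phi_u0:u\text{ a word}\}$, with $v=Uz$:*

*(a) $g_j\equiv0$ for all $j\in J_0$;*

*(b) for each $j$ there are constants $\alpha_j,\beta_j$ with $|R_j(v_j)-\alpha_j|=|v_j-\beta_j|$;*

*(c) $g_j\equiv0$ for at least one $j$.*

*Then $P^m(\|g\|^2)(0)\le\frac14\|g(0)\|^2$.*

**Lemma 3.** *There is an integer $\nu\ge2$, depending only on the data, such that for $|\theta-1|\le1/\nu$ and all admissible $R$,*

$$
P^mh\le\tfrac12h+\nu\sum_{k=0}^{\nu-1}P^k\omega. \tag{3.3}
$$

*Proof.* Suppose that for every $\nu\ge2$ the inequality fails for some $\theta^\nu$, $R^\nu$ and $z^\nu$. Then $g(z^\nu)\ne0$. Replacing $(z,R)$ by $(z/\lambda,R(\lambda\,\cdot)/\lambda)$ divides both sides of (3.3) by $\lambda$, so we may assume $\|g(z^\nu)\|=1$. Then $V_\nu:=V(z^\nu)$ is bounded away from zero, and $h(z^\nu)=1/V_\nu$.

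By (3.2) and the failure of (3.3),

$$
V_\nu P^k\omega(z^\nu)\le\Lambda^m/\nu\qquad(k<\nu).
$$

Each fixed word $u$ has positive probability, and (3.2) gives $V(\Phi_uz^\nu)\le C_uV_\nu$. Hence

$$
\Gamma(\Phi_uz^\nu)\to0\quad\text{for every word }u. \tag{3.4}
$$

We now recenter at $z^\nu$. The functions

$$
t\mapsto R_j^\nu\big((Uz^\nu)_j+t\big)-z_j^\nu
$$

are nonexpansive and bounded at $0$. Along a subsequence they converge locally uniformly to functions $\tilde R_j$, which are translations on the coordinates of $w$. Let $\tilde g$, $\tilde\Phi$, $\tilde P$ and $\mathcal S$ belong to $\tilde R$ and $\theta=1$. Induction on the length of $u$ gives

$$
\Phi_uz^\nu-z^\nu\to\tilde\Phi_u0,\qquad g(\Phi_uz^\nu)\to\tilde g(\tilde\Phi_u0).
$$

In particular, $\|\tilde g(0)\|=1$. We verify the hypotheses of Lemma 2. Property (a) follows from (3.4).

For (b), fix $j$. Passing to a subsequence, assume

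$$
(Uz^\nu)_j\pm z_j^\nu\to\gamma_\pm\in[-\infty,\infty].
$$

At $\Phi_uz^\nu$, write $r_j=R_j^\nu(v_j)$. Then $0\le(v_j-r_j)(v_j+r_j)\le D\to0$. With $t=(U\tilde\Phi_u0)_j$, the two factors converge in the extended real line to

$$
\gamma_-+t-\tilde R_j(t)\qquad\text{and}\qquad\gamma_++t+\tilde R_j(t).
$$

One of these limits must be zero. So all points $(t,\tilde R_j(t))$ arising from $\mathcal S$ lie on the union of two fixed lines of slopes $1$ and $-1$. This is (b).

Property (c) follows from (a) unless the component has no permanent coordinate. In that case, (3.4) shows that at $z=\Phi_uz^\nu$, for all $l$,

$$
g_l(z)\big(2z_l+\theta^\nu g_l(z)\big)=p_l\big(V(\Phi_lz)^2-V(z)^2\big)=o(V_\nu). \tag{3.5}
$$

If $V_\nu$ is unbounded, pass to a subsequence with $V_\nu\to\infty$ and $|z_l^\nu|\ge cV_\nu$ for a fixed $l$ and some $c>0$. Then (3.5) forces $\tilde g_l\equiv0$ on $\mathcal S$.

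If $V_\nu$ is bounded, we may assume $z^\nu\to z^\infty$. For $\zeta\in\mathcal S$ and $z=z^\infty+\zeta$, relation (3.5) and $D\to0$ give

$$
|z_l|=|z_l+\tilde g_l(\zeta)|=|(Uz)_l|.
$$

Choose $l$ with $\tilde g_l(0)\ne0$. Its update replaces $z_l^\infty\neq0$ by $-z_l^\infty$, and so changes $(Uz)_l$ by $-2U_{ll}z_l^\infty$. Both the old and the new value of $(Uz)_l$ lie in $\{\pm z_l^\infty\}$. Hence $U_{ll}\in\{0,\pm1\}$. This contradicts (2.3), since the component contains no coordinate of $w$. Thus (c) holds.

Finally, the last term of $\Gamma$ and (3.4) give $V(\Phi_uz^\nu)-V_\nu\to0$. By Lemma 2,

$$
V_\nu P^mh(z^\nu)\to\tilde P^m(\|\tilde g\|^2)(0)\le\tfrac14 .
$$

But the failure of (3.3) implies $V_\nu P^mh(z^\nu)>\frac12$, a contradiction. ∎

We return to the whole space.

**Proposition 1.** *There is $\rho_*>2$, depending only on the data, with the following property. For $\rho\in(0,\rho_*)$ and $z^*\in\operatorname{Fix}N$, there is a continuous function $W=W_{z^*}$ such that*

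$$
\|z-z^*\|\le W(z)\le C\|z-z^*\|,\qquad PW(z)\le W(z)-\frac{\|g(z)\|^2}{C\|z-z^*\|}. \tag{3.6}
$$

*Here $0/0=0$, and $C$ depends only on the data and $\rho$.*

*Proof.* On one component, choose $\eta\in(0,1/\nu]$ with $\nu\eta\sum_{k<\nu}\Lambda^k\le\frac14$. If $|\theta-1|\le\eta$, then (3.1) gives $\omega\le2(V-PV)+\eta h$. Inserting this into (3.3) and using (3.2), we obtain

$$
P^mh\le\tfrac34h+2\nu(V-P^\nu V).
$$

Hence

$$
W=\sum_{k=0}^{m-1}P^kh+2\nu\sum_{k=0}^{\nu-1}P^kV
$$

satisfies $PW\le W-h/4$. Also $V\le W\le CV$ by (3.2).

If $0<\theta<1-\eta$, then (3.1) gives $PV\le V-ch$ with $c>0$, and we take $W=V$.

Let $\rho_*=2+2\min\eta$, with the minimum taken over the components. Summing their functions $W$ and multiplying by a constant gives (3.6). ∎

**Theorem 1.** *Assume (A1) and (A2), and let $\rho_*>2$ be the number from Proposition 1, which does not depend on $F$ and $G$. For every $\rho\in(0,\rho_*)$ and every starting point, almost surely:*

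*(i) $\sum_k\|g(z^k)\|^2<\infty$, and $z^k$ converges to a fixed point of $N$;*

*(ii) $(x_{\rm test},y_{\rm test})$, evaluated at $z^k$, converges to a saddle point $(x^*,y^*)$ of (1.1), and $x^k\to x^*$.*

*Proof.* By (3.6), $W_{z^*}(z^k)$ is a nonnegative supermartingale, and

$$
\mathbb E\|z^k-z^*\|\le C\|z^0-z^*\|,\qquad \sum_k\mathbb E\frac{\|g(z^k)\|^2}{\|z^k-z^*\|}\le C^2\|z^0-z^*\|. \tag{3.7}
$$

Almost surely, $W_{z^*}(z^k)$ converges for all $z^*$ in a countable dense subset of $\operatorname{Fix}N$. In particular, $(z^k)$ is bounded. Then (3.7) gives $\sum_k\|g(z^k)\|^2<\infty$ almost surely, so every cluster point $\hat z$ is a fixed point.

Choose $z^*$ in the dense subset with $\|z^*-\hat z\|\le\varepsilon$. Then $\lim_k W_{z^*}(z^k)\le C\varepsilon$, and hence $\limsup_k\|z^k-\hat z\|\le(C+1)\varepsilon$. This proves (i).

Part (ii) follows from continuity, Lemma 1, and the recursion $x^{k+1}=(1-\rho_0)x^k+\rho_0x_t(z^k)$ with $|1-\rho_0|<1$. ∎

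An implementation stores each transitional coordinate from its last activation. These stored values have the same limit, because every coordinate is almost surely activated infinitely often.

## 4 Sublinear and linear convergence rates

**Theorem 2.** *Under the assumptions of Theorem 1, write $\delta(z)=\operatorname{dist}(z,\operatorname{Fix}N)$.*

*(i) With a constant $C_1$ depending only on the data and $\rho$,*

$$
\sum_{k=0}^\infty\big(\mathbb E\|g(z^k)\|\big)^2\le C_1^2\,\delta(z^0)^2,\qquad \min_{j<k}\mathbb E\|g(z^j)\|\le\frac{C_1\,\delta(z^0)}{\sqrt k}.
$$

*(ii) Suppose each fixed point has a neighborhood on which $\delta\le\kappa\|g\|$ for some $\kappa$. Then almost surely $\|z^k-\lim_j z^j\|=\mathcal O(q^k)$ for some random $q<1$.*

*Proof.* The Cauchy–Schwarz inequality gives

$$
\big(\mathbb E\|g(z^k)\|\big)^2\le\mathbb E\|z^k-z^*\|\cdot\mathbb E\frac{\|g(z^k)\|^2}{\|z^k-z^*\|}.
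$$

Summing and applying (3.7) with the fixed point nearest to $z^0$ proves (i).

For (ii), put $W_*=\inf_{z^*}W_{z^*}$, so that $\delta\le W_*\le C\delta$. If $z^*$ attains the infimum at $z$ up to $\varepsilon$, then $\|z-z^*\|\le C\delta(z)+\varepsilon$. Letting $\varepsilon\to0$ in (3.6) gives

$$
PW_*\le W_*-\frac{\|g\|^2}{C^2\delta}.
$$

By compactness, the error bound holds on each ball $\{\|z\|\le r\}$ with some constant. On this ball, $PW_*\le q_rW_*$ for some $q_r<1$. If $t_r$ is the first exit time, then

$$
\mathbb E\big[W_*(z^k)\mathbf 1_{t_r>k}\big]\le q_r^kW_*(z^0).
$$

By Markov's inequality and the Borel–Cantelli lemma, $\delta(z^k)$ decays geometrically almost surely on $\{t_r=\infty\}$. The union of these events over $r\in\mathbb N$ has probability one by Theorem 1. Since $\|g\|\le2\delta$, the increments of $z^k$ also decay geometrically. ∎

The error bound holds when $F$ and $G$ are piecewise linear-quadratic. In that case $g$ is piecewise affine, and piecewise affine maps have a local error bound at each zero [16].

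## 5 Quantitative relaxation intervals

Lemma 3 uses compactness and gives no value for $\rho_*$. In two settings, a direct estimate over two iterations is available.

### 5.1 Dense couplings

When $M=T$, we omit the variable $w=0$.

**Theorem 3.** *Assume (A1) and $M=T$. Sample all $d$ primal and dual coordinates uniformly, and suppose $|U_{jl}|\ge\mu>0$ for all $j,l$. Then Theorems 1 and 2 hold with $\rho_*=2+c\mu^4/d$, where $c>0$ is an absolute constant.*

*Proof.* It suffices to establish (3.6) for $\eta=\theta-1\in[0,c\mu^4/d]$, since $\theta<1$ is covered by (3.1). In this proof, $C$ denotes absolute constants. As $V$ is a multiple of the Euclidean norm, $\Lambda$ is absolute too.

Take $z^*=0$ and define

$$
f_l(z)=\|\Phi_lz\|^2-\|z\|^2,\qquad q_l(z)=v_l^2-z_l^2,\qquad v=Uz.
$$

Since $\|\Phi_lz\|\le4\|z\|$, we have $\|f\|\le C\|z\|\sqrt\Gamma$. Moreover,

$$
q_l=\big(v_l^2-R_l(v_l)^2\big)+f_l/\theta-\eta g_l^2 .
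$$

Using $D\le\|z\|^2$ and $\|g\|\le2\|z\|$, we get

$$
\|q\|\le C\|z\|\big(\sqrt\Gamma+\eta\|g\|\big). \tag{5.1}
$$

Fix $l$. Write $z=s-te_l$ and $z'=\Phi_lz=s+te_l$, where $t=\theta g_l/2$. Then

$$
q(z')-q(z)+f_le_l=4t\,\big(U_{jl}(Us)_j\big)_j,\qquad q(z')+q(z)=2q(s)+2t^2q(e_l).
$$

Put $Q=\|q(z)\|+\|q(z')\|+|f_l|$. As $\|q(e_l)\|\ge\mu^2$ and $\|q(s)\|\le2\|s\|^2$, these identities imply

$$
4\mu|t|\,\|s\|\le Q,\qquad 2\mu^2t^2\le Q+4\|s\|^2 .
$$

Use the first inequality if $\|s\|\ge\mu|t|/2$, and the second otherwise. Since $\|z\|\le\|s\|+|t|$, both cases give $\mu^2|t|\,\|z\|\le\frac32Q$. By (5.1) and (3.2),

$$
\mu^2|g_l(z)|\le C\big(\sqrt{\Gamma(z)}+\sqrt{\Gamma(\Phi_lz)}+\eta\|g(z)\|\big).
$$

Square this and average over $l$. For small $c$, the term with $\eta$ can be absorbed, which leaves $\Gamma+P\Gamma\ge\mu^4\|g\|^2/(Cd)$. Hence $\omega+4P\omega\ge\mu^4h/(Cd)$. By (3.1), the function $W=V+4PV$ satisfies

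$$
2(PW-W)\le-\Big(\frac{\mu^4}{Cd}-\eta(1+4\Lambda)\Big)h .
$$

For small $c$, this gives (3.6) after rescaling $W$. ∎

### 5.2 Arbitrary blocks in Hilbert spaces

Now let $X$ and $Y=Y_1\times\dots\times Y_n$ be separable Hilbert spaces. Let $G(y)=\sum_iG_i(y_i)$ and $L_i=\sqrt{\sigma\tau}K_i$. No further separability of $F$ or $G$ is required. As in [8], update $x$ and $\bar x$ in every iteration, together with one block $\bar y_i$ drawn with probability $p_i\ge\underline p>0$.

**Theorem 4.** *Let $\rho_0,\rho_x\in(0,2)$ and $\gamma=\min\{1-\rho_0/2,\,1-\rho_x/2,\,1/4\}$. Suppose that for some $\kappa\in(0,1]$,*

$$
\|2BM^{-1}L_i^*v\|\ge\kappa\|v\|\qquad\text{for all } i \text{ and } v\in Y_i. \tag{5.2}
$$

*If $2\le\rho_y<2+\gamma\kappa^2\underline p/3$, then $\sum_k\mathbb E\|g(z^k)\|^2<\infty$. Almost surely, $z^k$ converges weakly to a fixed point, and $(x_{\rm test},y_{\rm test})$ converges weakly to a saddle point.*

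Condition (5.2) holds if $M-T$ is boundedly invertible and each $K_i$ is surjective.

*Proof.* Write $g=(g_w,g_a,g_b)$, $\theta=\rho_y/2$, $\theta_0=\rho_0/2$ and $\theta_x=\rho_x/2$. The component $g_w$ is linear in $z$. When block $i$ is drawn, its new value is

$$
g_w^+=\big((1-\theta_0)I+\theta_0U_{ww}\big)g_w+\theta_xU_{wa}g_a-2\theta BM^{-1}L_i^*g_{b,i}.
$$

The first two operators have norm at most one. So (5.2) gives $\kappa\|g_{b,i}\|\le\|g_w^+\|+\|g_w\|+\|g_a\|$. Therefore

$$
\kappa^2\underline p\,\|g_b\|^2\le3A,\qquad A:=P(\|g_w\|^2)+\|g_w\|^2+\|g_a\|^2 .
$$

The function $W=V^2-\frac\gamma2\|g_w\|^2$ satisfies $W\ge(1/\theta-2\gamma)\|z-z^*\|^2\ge0$. By (2.4),

$$
PW\le W-\Big(\frac\gamma2-\frac{3(\theta-1)}{\kappa^2\underline p}\Big)A,
$$

and the coefficient of $A$ is positive. This proves summability, so $g(z^k)\to0$ almost surely.

It follows that $V(z^k)$ converges almost surely. By separability, this holds simultaneously for all $z^*\in\operatorname{Fix}N$. Weak cluster points are fixed points by the demiclosedness principle, and Opial's lemma in the Hilbert norm $V$ gives weak convergence [2]. Finally, $(x_t,y_t)$ is a bounded linear function of $z$, so Lemma 1 gives the last claim. ∎

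Sampling matters here when $\ker K^*\ne\{0\}$. Suppose all dual blocks are updated together and $G$ is the indicator function of $\{0\}$. Then each iteration multiplies the component of $\bar y$ in $\ker K^*$ by $1-\rho_y$, whatever $M$ is.

## 6 Examples and limitations

**Proposition 2.** *Assume (A1) and $M=T$.*

*(i) If $K\ne0$ and $F=G=0$, then (RPDR) with $\rho_x=\rho_y>2$ diverges exponentially from some starting points.*

*(ii) Let $K$ be invertible and $F=G=0$. Sample all primal and dual coordinates, and assume (A2). For $2<\rho<\rho_*$ and $z^0\ne0$, the mean $\mathbb E\|z^k\|$ decays exponentially, while $\mathbb E\|z^k\|^2$ grows exponentially.*

*(iii) Convergence of (SRPDR) for all separable $F,G$ requires $\rho<2/\max\{\ell_l,1-\ell_l\}$ for every $l\in J_1$.*

*Proof.* In (i) and (ii) we have $N=U$, so $D=0$. On the $U$-invariant subspace $(\operatorname{Fix}U)^\perp\neq\{0\}$, we have $\|g(z)\|\ge c\|z\|$ with $c>0$. The deterministic iteration satisfies $\|z^+\|^2=\|z\|^2+\theta(\theta-1)\|g\|^2$, which gives (i).

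In (ii), $\operatorname{Fix}U=\{0\}$. The decay follows from (3.6) and the growth from (2.4).

For (iii), choose quadratic functions such that $R_j=0$ for all $j\ne l$. In coordinate $l$, choose the zero function or the indicator of $\{0\}$, so that $R_l(U_{ll}t)=-|U_{ll}|t$. Starting from $e_l$, each activation of $l$ multiplies $z$ by

$$
1-\theta(1+|U_{ll}|)=1-\rho\max\{\ell_l,1-\ell_l\}.
$$

This factor must exceed $-1$. ∎

By (ii), no supermartingale comparable to the squared distance can prove Theorem 1. By (iii), the exclusion of $\ell_l=0$ is needed.

The exclusion of $\ell_l=\frac12$ cannot simply be dropped either. Take $K=\sigma=\tau=1$, $M=T$ and $F=G=0$, so that $N(a,b)=(-b,a)$. If both coordinates are sampled and $\rho=2$, the iterates from $(1,1)$ stay in $\{\pm1\}^2$, which contains no fixed point.

Finally, Theorem 1 does not extend to general blocks.

**Proposition 3.** *Let $X=Y=\mathbb R^2$, $K=\operatorname{Diag}[\frac12,-2]$, $\sigma=\tau=1$ and $M=T$. In each iteration, update either all of $\bar x$ or all of $\bar y$, each with probability $\frac12$. For every $\rho\in(2,\frac52)$, there are indicator functions $F,G$ of lines through the origin and a starting point such that $\|z^k\|\to\infty$ almost surely.*

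*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take the line $e^{\mathrm i\varepsilon/2}\mathbb R$ for $F$ and $\mathrm i\mathbb R$ for $G$. Then $N$ is the isometry

$$
N(a,b)=\tfrac15\big(e^{\mathrm i\varepsilon}(3a-4b),\,-4a-3b\big).
$$

With $r=a/b+2$, we have

$$
g_a/b=-\tfrac25r-2\mathrm i\varepsilon+\mathcal O(\varepsilon|r|+\varepsilon^2),\qquad g_b/b=-\tfrac45r. \tag{6.1}
$$

The two updates send $r$ to

$$
(1-\tfrac25\theta)r-2\mathrm i\theta\varepsilon+\mathcal O(\varepsilon|r|+\varepsilon^2)\qquad\text{and}\qquad(1-\tfrac85\theta)r+\mathcal O(|r|^2).
$$

For $1<\theta<\frac54$, both multipliers are real and have modulus at most some $\lambda<1$. Choose $A_1>2\theta/(1-\lambda)$, then $A_2$ large, and then $\varepsilon>0$ small. Both updates preserve the region

$$
|\operatorname{Im}r|\le A_1\varepsilon,\qquad|\operatorname{Re}r|\le A_2\varepsilon^2 .
$$

Start at $(a,b)=(-2,1)$, where $r=0$. In the region, $g_a/a$ and $g_b/b$ have imaginary parts $\mathcal O(\varepsilon)$ and real parts $\mathcal O(\varepsilon^2)$. Thus

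$$
\chi_k:=\|z^{k+1}\|^2/\|z^k\|^2-1=\mathcal O(\varepsilon^2).
$$

By (6.1), $|g_a-g_b/2|\ge\varepsilon|b|$. So (2.4) gives $\mathbb E[\chi_k\mid z^0,\dots,z^k]\ge c\varepsilon^2$, with $c>0$ independent of $\varepsilon$. The conditional mean of $\log(1+\chi_k)$ is therefore at least $c\varepsilon^2-C\varepsilon^4$, which is positive for small $\varepsilon$. The strong law for bounded martingale differences gives $\log\|z^k\|\to\infty$ almost surely. ∎

## 7 Conclusion

For finite-dimensional separable problems satisfying (A2), coordinate sampling makes the DR method converge on a relaxation interval that extends past 2, uniformly in the convex functions. When all variables are relaxed beyond 2, a mean square analysis cannot detect this in general. We have not determined the exact endpoint of the interval. It also remains open which larger blocks allow an endpoint beyond 2 when no variable is damped.

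## Appendix

*Proof of Lemma 2.* Call a coordinate $j$ *frozen* if $g_j\equiv0$ on $\mathcal S$. By (a), the update $\Phi_l$ acts on $\mathcal S$ by replacing $z_l$ with $R_l(v_l)$. We call $g_l(z)$ its *jump*.

Suppose $l$ is not frozen. Then $l\in J_1$, and two points of $\mathcal S$ differ by a nonzero multiple of $e_l$. The affine map $g_w$ vanishes at both, so $(Ue_l)_w=0$. By (2.3), $0<|U_{ll}|<1$.

If $l$ jumps by $t\ne0$ and is immediately updated again, its next jump is

$$
R_l(v_l+U_{ll}t)-R_l(v_l),
$$

where $v_l$ is the value before the first jump. This has modulus less than $|t|$. If it is zero, we call the jump $t$ *terminal*. For a terminal jump, (b) gives

$$
v_l=\beta_l-\tfrac12U_{ll}t,\qquad |R_l(v_l)-\alpha_l|=\tfrac12|U_{ll}t|. \tag{A.1}
$$

*Step 1: the size of $\mathcal S$ is bounded in terms of the dimension.* If $j$ is frozen, then $R_j(v_j)=z_j=0$ on $\mathcal S$. By (b), $v_j$ takes at most two values.

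Now suppose that $v_j$ takes at most $n$ values, and let $l$ be adjacent to $j$ and not frozen. The number $U_{jl}g_l(z)$ is a difference of two values of $v_j$. So the jumps of $l$ lie in a set $\mathcal J$ with at most $n^2$ elements.

Starting from a point with $g_l\ne0$, update $l$ repeatedly. The nonzero jumps $t_1,\dots,t_r\in\mathcal J$ have strictly decreasing moduli, and the last one is terminal. By (A.1), the starting point has

$$
v_l=\beta_l-U_{ll}\big(t_1+\dots+t_{r-1}+\tfrac12t_r\big).
$$

This value is determined by a subset of $\mathcal J$, so there are at most $2^{n^2}$ possibilities.

At a point with $g_l=0$, we have $R_l(v_l)=z_l$. Here $z_l$ is either its initial value $0$ or the image under $R_l$ of one of the values just counted. By (b), $v_l$ therefore takes at most $3\cdot2^{n^2}+2$ values on $\mathcal S$.

Property (c) and connectedness now bound the number of values of every $v_j$. Since $U$ is injective, $|\mathcal S|\le n_0$, where $n_0$ depends only on the dimension.

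*Step 2: every closed communicating class $\mathcal S'\subset\mathcal S$ is a single zero of $g$.* Suppose $g_j\equiv0$ on $\mathcal S'$. Then $z_j$ is constant there, and $v_j$ takes at most two values.

Let $l$ be adjacent to $j$, and suppose it has a nonzero jump on $\mathcal S'$. All its nonzero jumps there have the same modulus $\Delta$, so all of them are terminal. By (A.1), each ends at distance $|U_{ll}|\Delta/2$ from $\alpha_l$.

The class contains a path on which $l$ jumps twice. The end points of two consecutive nonzero jumps differ by $\Delta$. They also differ by at most $|U_{ll}|\Delta<\Delta$, a contradiction. Hence $g_l\equiv0$ on $\mathcal S'$. Property (c) and connectedness give $g\equiv0$ on $\mathcal S'$.

*Step 3: choice of $m$.* From each point of $\mathcal S$, a zero of $g$ can be reached in at most $n_0$ steps, and zeros are absorbing. Each point of $\mathcal S$ can also be reached from $0$ in at most $n_0$ steps. Each step increases $\|g\|$ by a factor of at most 4, so $\|g\|\le4^{n_0}\|g(0)\|$ on $\mathcal S$. If $p$ is the smallest probability of a letter, then

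$$
P^m(\|g\|^2)(0)\le16^{n_0}(1-p^{n_0})^{\lfloor m/n_0\rfloor}\|g(0)\|^2 .
$$

The factor is at most $\frac14$ for some $m$ depending only on the data. ∎
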